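\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Skp}{\mathbb{S}_k^p}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}
\newcommand{\Exec}{\mathit{Exec}}
\newcommand{\Ei}{\mathit{Exec}_{\mathit{initial}}}
\newcommand{\Ep}{\mathit{Exec}_{\mathit{periodic}}}

\title{Balanced scheduling of strongly connected marked graphs:\\
a short proof by rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
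This paper gives a short, self-contained proof of the scheduling theorem of
Millo and de Simone. A live and strongly connected marked graph of throughput
at most one can be guided to a marking from which the as soon as possible
(ASAP) execution is periodic, has maximal rate, and fires each transition
according to a balanced binary word. Among the ASAP executions from reachable
markings, the one constructed here minimizes the total size of the places. It
minimizes the sizes of all places at once whenever any of these executions
does. That is always so for an $\N$-equalized graph whose critical cycles form
a connected subgraph. An example with two critical cycles shows that such a
simultaneous minimum may not exist, so the original statement needs a proviso.

\medskip\noindent
\textbf{Keywords:} marked graph, scheduling, balanced binary word.
\end{abstract}

\section{Introduction}

A synchronous circuit whose wires have fixed latencies can be modeled by a
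Marked Graph (MG). A static schedule for the circuit is then an execution of
the MG. Its rate is the speed of the circuit, and the numbers of tokens that it
stores in the places are the sizes of the buffers.

Millo and de Simone \cite{MS} consider a live and strongly connected MG of
throughput at most one, prepared by a step called $\N$-equalization. Their main
result is the construction of an execution which, after a finite guided
initialization, is ASAP and periodic, has maximal rate, and has balanced binary
words as schedules. In the periodic part each place has size $1$ or $2$, an
exact criterion says which, and these sizes are stated to be minimal. Their
proof propagates words through the graph by rotations and transpositions. It
then recovers a marking from the words, counts its tokens on every cycle to
show that it is reachable, and solves an integer program to reach it.

In the proof below, the whole execution, initialization included, is given by
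one formula. During the first $n$ steps, the transition $t$ fires
\begin{equation}\label{eq:formula}
\max\bigl(0,\fl{a(t)+rn}\bigr)
\end{equation}
times, where $r$ is the throughput and $a$ is a vector that the ASAP rule
translates by $r$. The ASAP rule is a minimum of counters shifted by integers.
It therefore commutes with rounding down, which gives the validity of
\eqref{eq:formula}. It also commutes with lower limits, which gives minimality.

One clause of \cite{MS} has to be corrected. Minimality is defined there for
all places at once, and some $\N$-equalized MGs have no execution that is
minimal in this sense (Example~\ref{ex:two}). Theorem~\ref{thm:main} proves the
clause for every MG in which such an execution exists, and proves minimality of
the total size in all cases. The other clauses need no correction.

\paragraph{Related works}
The closest work is \cite{MS}, and we know of no other proof of its theorem.
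The tools used here are classical, and the facts needed about them are proved
in full. Counter equations are treated in \cite{BCOQ}. The vector $a$ is a
min-plus eigenvector, and Lemmas~\ref{lem:exist}, \ref{lem:rate}
and~\ref{lem:unique} belong to the spectral theory found in that book. The
fractional marking associated with $a$ is essentially the tight marking that
Carmona, J\'ulvez, Cortadella and Kishinevsky \cite{CJCK} use to schedule
elastic circuits. Rounding a fractional periodic schedule without loss of rate
goes back to Reiter \cite{Reiter}; see also Chao and Sha \cite{CS}. The
description of balanced words by rounding is in \cite[Chapter~2]{Lothaire}.
Gaubert and Gunawardena \cite[Lemma~3]{GG} use the lower limit of an orbit to
construct an eigenvector.

What this paper adds is the observation that lower limit and rounding preserve
both the ASAP rule and every bound on a place, the initialization by
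truncation, and Example~\ref{ex:two}.

\paragraph{Outline}
Section~\ref{sec:overview} shows the construction on an example.
Section~\ref{sec:mg} describes executions by counters, and
Section~\ref{sec:words} contains the one lemma needed on words.
Section~\ref{sec:main} states and proves the theorem, and
Section~\ref{sec:discussion} compares the two proofs.

\section{Algorithm overview}\label{sec:overview}

This section is informal; the terms are defined in Section~\ref{sec:mg}. The
example has the shape of the running example of \cite{MS}. It consists of a
ring $t_0\to t_1\to\dots\to t_6\to t_0$ whose places hold $1,0,1,0,1,0,1$
tokens, and a path $t_1\to t_7\to t_0$ whose places hold $0,1$ tokens. The ring
is critical and $r=4/7$.

Give each place a weight equal to its number of tokens minus $r$. The shortest
distances from $t_0$ to $t_0,\dots,t_7$ are
\[
a=\tfrac17\,(0,\,3,\,-1,\,2,\,-2,\,1,\,-3,\,-1).
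\]
According to \eqref{eq:formula}, the first step fires only $t_1$. From then on
the truncation at $0$ has no effect and the execution is ASAP. The schedule of
$t_0$ is $(0101011)^\omega$. Over a period, the place $t_7\to t_0$ holds $6/7$
of a token on average, and every other place holds $4/7$. The size of a place
is its average rounded up, so all sizes are $1$.

\section{Marked graph}\label{sec:mg}

This section recalls the model of \cite{MS} and expresses its firing rule by a
map $\Phi$. Operations and inequalities on vectors are taken coordinatewise. A
number added to a vector is added to each coordinate.

\begin{defn}[Marked graph, throughput]
An MG is a finite directed multigraph with a marking $M_0:P\to\N$. Its vertices
form the set $T$ of \emph{transitions}, and its edges $e:s\to t$ form the
nonempty set $P$ of \emph{places}. A cycle $c$ has $L(c)$ places and $M_0(c)$
tokens. The \emph{throughput} is $r=\min_c M_0(c)/L(c)$. The cycles attaining
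it are \emph{critical}, and their union is the \emph{critical subgraph}.
\end{defn}

An MG is \emph{live} if some execution fires every transition infinitely often.
We use only the consequence $r>0$, which holds because the transitions of a
cycle without tokens never fire. \emph{Throughout, $G$ is live and strongly
connected, and $r=k/p\le1$ is in lowest terms.} As in \cite{MS}, latencies are
assumed to have been expanded into plain places.

\subsection{Semantics of execution}

A transition is \emph{firable} if each of its input places holds a token. A
step fires a set of firable transitions; each takes one token from every input
place and puts one in every output place. An \emph{execution} is a sequence of
steps. It is \emph{ASAP} if every step fires all firable transitions. The
\emph{schedule} of $t$ is the binary word whose $n$th letter is $1$ exactly
when $t$ fires at step $n$. The \emph{rate} of $t$ is the upper density of
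these letters.

For $x\in\R^T$ and a place $e:s\to t$, put
\[
M[x](e)=M_0(e)+x(s)-x(t).
\]
If $x$ counts the firings made since $M_0$, then $M[x]$ is the current marking.
For any $x$, the sum of $M[x]$ along a cycle $c$ is $M_0(c)$. Define
$\Phi:\R^T\to\R^T$ by
\begin{equation}\label{eq:Phi}
\Phi(x)(t)=\min\Bigl(x(t)+1,\ \min_{e:s\to t}\bigl(x(s)+M_0(e)\bigr)\Bigr)
=x(t)+\min\Bigl(1,\ \min_{e:s\to t}M[x](e)\Bigr),
\end{equation}
where $e$ runs over the input places of $t$.

For an integer vector $x$, the inequality $x\le\Phi(x)$ says that $M[x]\ge0$.
In that case $\Phi(x)-x$ is the indicator vector of the transitions firable at
$M[x]$. So integer vectors $x_0,x_1,\dots$ describe an execution, with markings
$M[x_n]$ and firings $x_{n+1}-x_n$, if and only if
\begin{equation}\label{eq:exec}
x_n\le x_{n+1}\le\Phi(x_n)\qquad\text{for all }n.
\end{equation}
The execution is ASAP if and only if $x_{n+1}=\Phi(x_n)$ for all $n$. Every
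execution from a marking reachable from $M_0$ has such \emph{counters} $x_n$:
count the firings since $M_0$.

\begin{lem}[Commutation]\label{lem:commute}
The map $\Phi$ is nondecreasing. For $\lambda\in\R$, $x\in\R^T$ and any bounded
sequence $(y_n)$ in $\R^T$,
\[
\Phi(x+\lambda)=\Phi(x)+\lambda,\qquad
\Phi(\fl{x})=\fl{\Phi(x)},\qquad
\Phi(\liminf y_n)=\liminf\Phi(y_n).
\]
\end{lem}

\begin{proof}
Each coordinate of $\Phi(x)$ is a minimum of finitely many coordinates of $x$
shifted by integers. Translation, rounding down and lower limit all commute
with integer shifts and with finite minima.
\end{proof}

\subsection{Size of places, delay and $\N$-equalization}

\begin{defn}[Size, minimal size]\label{def:size}
The \emph{size} of a place in an execution is the largest number of tokens it
ever holds. Let $\E$ be the set of infinite ASAP executions from markings
reachable from $M_0$. A member of $\E$ has \emph{minimal size of places} if no
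place has a smaller size in another member of $\E$.
\end{defn}

\begin{defn}[Delay]\label{def:delay}
The number of \emph{delays} in a place at a step is the number of tokens it
holds before the step, minus the number that the step takes from it.
\end{defn}

\begin{defn}[$\N$-equalized MG]
$G$ is \emph{$\N$-equalized} if every place lies on a cycle $c$ such that
$M_0(c)<r\,(L(c)+1)$.
\end{defn}

Definition~26 of \cite{MS} has ``transition'' instead of ``place'', but the
proof of Lemma~27 there uses the condition for places. That is the condition
needed to bound sizes. Indeed, a place with many tokens added in parallel to an
existing one preserves the condition for transitions, and has a large size in
every execution.

\subsection{Phases and execution rate}

\begin{defn}[Phase, tight place]
A \emph{phase} is a vector $a\in(\frac1p\Z)^T$ such that $\Phi(a)=a+r$. By
\eqref{eq:Phi}, a phase satisfies $M[a]\ge r$. A place $e$ is \emph{tight} for
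$a$ if $M[a](e)=r$.
\end{defn}

\begin{lem}[Existence of a phase]\label{lem:exist}
Give each place $e$ the weight $M_0(e)-r$, and let $t_0$ lie on a critical
cycle. Let $a(t)$ be the least weight of a nonempty path from $t_0$ to $t$.
Then $a$ is a phase.
\end{lem}

\begin{proof}
No cycle has negative weight and critical cycles have weight $0$. So $a$ is
well defined and $a(t_0)=0$. Splitting off the last place of a path gives
$a(t)+r=\min_{e:s\to t}(a(s)+M_0(e))$. As $r\le1$, this is $\Phi(a)(t)$.
\end{proof}

\begin{lem}[Execution rate]\label{lem:rate}
If $(x_n)$ are the counters of an execution, then $x_n-rn$ is bounded above. If
the execution is ASAP, then $x_n-rn$ is bounded.
\end{lem}

\begin{proof}
Take a phase $a$ and a number $\lambda$ with $a-\lambda\le x_0\le a+\lambda$.
By \eqref{eq:exec}, Lemma~\ref{lem:commute} and induction,
$x_n\le a+\lambda+rn$. In the ASAP case, likewise, $x_n\ge a-\lambda+rn$.
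\end{proof}

\begin{lem}[Phases along a cycle]\label{lem:cycle}
For any phase $a$, the places of the critical cycles are tight. If $G$ is
$\N$-equalized, then $M[a]<2r$.
\end{lem}

\begin{proof}
If $e$ lies on $c$, then $r\le M[a](e)\le M_0(c)-r(L(c)-1)$, because each other
place of $c$ contributes at least $r$ to the sum $M_0(c)$. Both claims follow.
\end{proof}

\begin{lem}[Uniqueness of the phase]\label{lem:unique}
Suppose that the critical subgraph is connected, and that $G$ is $\N$-equalized
or $r<1$. Then any two phases differ by a constant.
\end{lem}

\begin{proof}
For any phase, every transition has a tight input place. For $r<1$ this follows
from \eqref{eq:Phi}. For $r=1$ phases are integer vectors, so all places are
tight by Lemma~\ref{lem:cycle}.

Let $a,b$ be phases and $h=a-b$, so that $h(s)-h(t)=M[a](e)-M[b](e)$ for
$e:s\to t$. By Lemma~\ref{lem:cycle}, $h$ takes a single value $\lambda$ on the
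critical subgraph. From any transition, walk backwards along places tight for
$b$. The value of $h$ never decreases along the walk. The walk eventually
closes a cycle of tight places, and such a cycle is critical. Hence
$h\le\lambda$. Exchanging $a$ and $b$ gives $h\ge\lambda$.
\end{proof}

\section{Balanced binary words}\label{sec:words}

This section derives balance and place sizes from the same elementary fact: for
real $\theta$ and $\mu$,
\begin{equation}\label{eq:floor}
\fl{\theta+\mu}-\fl{\theta}\in\{\fl{\mu},\ce{\mu}\}.
\end{equation}

\begin{defn}[Balanced word]
A finite binary word $v$ is \emph{balanced} if, in its infinite repetition
$v^\omega$, the numbers of $1$s in any two factors of equal length differ by at
most one. The balanced words of length $p$ with $k$ letters $1$ form the set
$\Skp$.
\end{defn}

\begin{lem}[Rounded lines]\label{lem:lines}
Let $\theta,\mu\in\frac1p\Z$.
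\begin{itemize}
\item[i)] The letters $\fl{\theta+rn}-\fl{\theta+r(n-1)}$, $n\ge1$, form a word
$(w_\theta)^\omega$ with $w_\theta\in\Skp$.
\item[ii)] The sequence $\fl{\theta+\mu+rn}-\fl{\theta+rn}$ has period $p$,
mean $\mu$ and maximum $\ce{\mu}$.
\end{itemize}
\end{lem}

\begin{proof}
Both sequences have period $p$ because $rp=k$ is an integer.

i) By \eqref{eq:floor}, any $\ell$ consecutive letters add up to $\fl{r\ell}$
or $\ce{r\ell}$. This is balance. The cases $\ell=1$ and $\ell=p$ show that the
letters are binary and that a period contains $k$ letters $1$.

ii) As $k$ and $p$ are coprime, the fractional part of $\theta+rn$ takes each
of the values $0,\frac1p,\dots,\frac{p-1}p$ once per period. So does that of
$\theta+\mu+rn$. Hence the mean is $\mu$. The maximum is an integer not less
than $\mu$, and it is at most $\ce{\mu}$ by \eqref{eq:floor}.
\end{proof}

\section{Balanced scheduling of MG}\label{sec:main}

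This section states the algorithm and the theorem, and proves the theorem from
two lemmas. The last two subsections relate the result to \cite{MS} and are not
used in the proof.

\medskip\noindent\textbf{Algorithm.} The input is $G$ with its marking $M_0$.
\begin{enumerate}
\item Compute the throughput $r=k/p$.
\item Choose a phase $a$ that minimizes $\sum_{e\in P}\ce{M[a](e)}$. Subtract an
integer from it so that $a(t)<1$ for all $t$.
\item Return the execution $\Exec$ with counters $z_n=\max(0,\fl{a+rn})$.
\end{enumerate}

Under the hypotheses of Lemma~\ref{lem:unique}, Step~2 is the shortest path
computation of Lemma~\ref{lem:exist}. In general it is a finite search. Indeed,
we may impose $a(t_0)=0$ for some $t_0$. Summing $M[a]\ge0$ along elementary
paths from and to $t_0$ then bounds each $|a(t)|$ by the total number of
tokens.

\begin{thm}[Balanced scheduling]\label{thm:main}
Let $G$ be a live and strongly connected MG with throughput $r=k/p\le1$. The
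algorithm returns an execution $\Exec$ from $M_0$, made of a finite part $\Ei$
followed by a part $\Ep$, with the following properties.
\begin{itemize}
\item[i)] $\Ep$ is ASAP, and each of its schedules is $v^\omega$ for some
$v\in\Skp$.
\item[ii)] Every transition has rate $r$, and no execution gives a transition a
higher rate.
\item[iii)] Let $D(e)$ be the number of delays in $e$ during $p$ steps of
$\Ep$. The size of $e$ in $\Ep$ is
\[
C(e)=\Bigl\lceil\frac{k+D(e)}{p}\Bigr\rceil,
\]
so $C(e)=1$ if and only if $D(e)\le p-k$. If $G$ is $\N$-equalized, then
$D(e)<k$ and $C(e)\le2$. The size of $e$ in the whole of $\Exec$ is
$\max(M_0(e),C(e))$.
\item[iv)] $\Ep$ minimizes the sum of the sizes over $\E$. If any member of
$\E$ has minimal size of places, then so does $\Ep$.
\item[v)] If the critical subgraph is connected, and $G$ is $\N$-equalized or
$r<1$, then $\Ep$ has minimal size of places.
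\end{itemize}
\end{thm}

In \cite{MS} the fraction $k/p$ need not be reduced. Using a multiple of the
period multiplies $k$, $p$ and $D$ by the same factor, and leaves every clause
true.

\subsection{Correctness of the algorithm}

The first lemma turns a phase into an execution. The second turns an ASAP
execution into a phase.

\begin{lem}[From a phase to an execution]\label{lem:round}
Let $a$ be a phase with $a(t)<1$ for all $t$. Then $z_n=\max(0,\fl{a+rn})$ are
the counters of an execution from $M_0$. After a finite part, this execution is
the ASAP execution from $M[\fl{a}]$. In that ASAP part, $t$ has schedule
$(w_{a(t)})^\omega$, and $e$ has mean marking $M[a](e)$ and size
$\ce{M[a](e)}$. In the whole execution, $e$ has size
$\max(M_0(e),\ce{M[a](e)})$.
\end{lem}

\begin{proof}
Put $x_n=\fl{a+rn}$. This sequence is nondecreasing, and by
Lemma~\ref{lem:commute}
\[
\Phi(x_n)=\fl{\Phi(a)+rn}=x_{n+1}.
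\]
So it describes the ASAP execution from $M[\fl{a}]$. For $e:s\to t$ we have
\[
M[x_n](e)=\fl{a(t)+M[a](e)+rn}-\fl{a(t)+rn}.
\]
Lemma~\ref{lem:lines} now gives its schedules, mean markings and sizes.

The sequence $z_n=\max(0,x_n)$ is nondecreasing, and $z_0=0$. It satisfies
\eqref{eq:exec}, because
\[
\Phi(z_n)\ge\max\bigl(\Phi(0),\Phi(x_n)\bigr)\ge\max(0,x_{n+1})=z_{n+1}.
\]
If $N$ is a multiple of $p$ with $a+rN\ge0$, then $z_{N+n}=x_n+rN$ for all
$n\ge0$. So after $N$ steps, $(z_n)$ has the markings and firings of $(x_n)$.
Finally, $z_n(s)-z_n(t)\le\max(0,x_n(s)-x_n(t))$, whence
$M[z_n](e)\le\max(M_0(e),\ce{M[a](e)})$. Both terms of this maximum occur as
markings of $e$.
\end{proof}

\begin{lem}[From an execution to a phase]\label{lem:liminf}
If a member of $\E$ has sizes $C'$, then some phase $b$ satisfies
$\ce{M[b]}\le C'$.
\end{lem}

\begin{proof}
Let $(y_n)$ be its counters. By Lemma~\ref{lem:rate}, $y_n-rn$ is a bounded
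sequence in $(\frac1p\Z)^T$, so
\[
b=\liminf_{n\to\infty}\,(y_n-rn)
\]
belongs to $(\frac1p\Z)^T$. By Lemma~\ref{lem:commute},
$\Phi(b)=\liminf(y_{n+1}-rn)=b+r$. Thus $b$ is a phase.

For $e:s\to t$ and all $n$ we have $y_n(s)+M_0(e)\le y_n(t)+C'(e)$. Subtract
$rn$ and take lower limits on both sides. This gives $M[b](e)\le C'(e)$, and
$C'(e)$ is an integer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:round} to the phase $a$ of Step~2. It gives i), and shows
that $\Ep$ belongs to $\E$ and has sizes $C=\ce{M[a]}$. Clause ii) follows from
i) and Lemma~\ref{lem:rate}.

Over $p$ steps of $\Ep$, the markings of $e$ add up to $p\,M[a](e)$, and $k$
tokens are taken from $e$. Hence $D(e)=p\,M[a](e)-k$, and iii) follows from
Lemmas~\ref{lem:round} and~\ref{lem:cycle}.

Now let a member of $\E$ have sizes $C'$, and take $b$ from
Lemma~\ref{lem:liminf}. By the choice of $a$,
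\[
\sum_e C(e)\le\sum_e\ce{M[b](e)}\le\sum_e C'(e).
\]
If that member has minimal size of places, then also $C'\le C$, so $C'=C$. This
proves iv). Under the hypotheses of v), Lemma~\ref{lem:unique} gives
$M[a]=M[b]$, so $C\le C'$ for every member of $\E$.
\end{proof}

\subsection{An MG without minimal size of places}

The next example shows that the proviso in iv) cannot be removed, whatever
algorithm is used.

\begin{exmp}[Two critical cycles]\label{ex:two}
Take two rings $s_0\to\dots\to s_4\to s_0$ and $t_0\to\dots\to t_4\to t_0$, and
add the places $e:s_1\to t_0$ and $f:t_0\to s_0$. Put one token in every place
except $s_4\to s_0$ and $t_4\to t_0$. The elementary cycles are the two rings
and the triangle $s_0\to s_1\to t_0\to s_0$, which holds three tokens. So
$r=4/5$ and both rings are critical. The MG is $\N$-equalized, since $4/6$ and
$3/4$ are less than $4/5$.

Lemma~\ref{lem:exist}, applied from $s_0$ and from $t_0$, gives two phases for
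which $(M[a](e),M[a](f))$ is $(\frac45,\frac75)$ and $(\frac75,\frac45)$
respectively. By Lemma~\ref{lem:round}, the places $(e,f)$ have sizes $(1,2)$
in one member of $\E$ and $(2,1)$ in another.

A member with minimal size of places would give both places size at most $1$.
By Lemma~\ref{lem:liminf}, some phase $b$ would satisfy $M[b](e)+M[b](f)\le2$.
But the third place of the triangle is critical, hence tight, so this sum is
$3-\frac45>2$. No such member exists.
\end{exmp}

The two executions also have different delays in $(e,f)$, namely $(0,3)$ and
$(3,0)$. Thus the uniqueness of delays asserted in \cite[Theorem~24(ii)]{MS}
fails here, and so does \cite[Theorem~50]{MS} with minimality as in
Definition~\ref{def:size}. The proof of the latter compares executions with the
same delays $D$. That comparison is always valid: an execution with $k$ firings
per transition and $D(e)$ delays in $e$ during $p$ steps has mean marking
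$(k+D(e))/p$ in $e$ over those steps, hence size at least $C(e)$.

\subsection{The schedules and marking of the original algorithm}

The algorithm of \cite{MS} starts from a \emph{latest delays position}. This is
a map $D:P\to\N$ whose sum along every cycle $c$ is $pM_0(c)-kL(c)$, and which
vanishes on some input place of every transition. Its Steps~3 and~4 compute the
schedules and the periodic marking by the two formulas below. Their correctness
also follows from Lemma~\ref{lem:round}. Let $\rho$ move the last letter of a
word to the front, and let $\alpha k\equiv-1\pmod p$.

\begin{proposition}[The original formulas]
Let $G$ be $\N$-equalized and let $D$ be a latest delays position. Assign any
word of $\Skp$ to one transition. Then some member of $\E$ has delays $D$,
repeats a word of $\Skp$ at each transition, and repeats the assigned word at
the chosen one. If $e:s\to t$, and $u,v$ are the words of $s,t$, then
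\[
v=\rho^{1-\alpha D(e)}(u),
\qquad\text{and $e$ starts with}\quad u(p)+[\rho(u)<v]\quad\text{tokens.}
\]
Here $[\rho(u)<v]$ is $1$ if $\rho(u)$ is lexicographically smaller than $v$,
and $0$ otherwise.
\end{proposition}

\begin{proof}
The map $M_0-(k+D)/p$ has sum zero along every cycle. Let $a(t)$ be its sum
along a path from a fixed transition to $t$; by strong connectivity the path
does not matter. Then $M[a]=(k+D)/p$, so $a$ is a phase by \eqref{eq:Phi}.

Let $S(n)$ be the prefix sums of the assigned word, repeated. The sums of
$\ell$ consecutive letters differ by at most one and have mean $r\ell$. So any
two values of $S(n)-rn$ differ by less than one. If $\theta$ is the largest,
then $S(n)=\fl{\theta+rn}$, and the word is $w_\theta$. As $w_\theta$ depends
only on $\theta$ modulo $1$, we can add a constant to $a$ so that all its
coordinates are less than $1$ and the chosen transition gets this word.
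Lemma~\ref{lem:round} gives a member of $\E$ with delays $pM[a]-k=D$, in which
$u=w_{a(s)}$ and $v=w_{a(t)}$.

Put $\delta=D(e)/p$. Then $0\le\delta<1$ by Lemma~\ref{lem:cycle}, and
$a(s)+M_0(e)-r=a(t)+\delta$. Hence $a(t)\equiv a(s)-(1-\alpha D(e))r\pmod1$.
Since $\rho(w_\theta)=w_{\theta-r}$, the first formula follows. Moreover
$\rho(u)=w_{a(t)+\delta}$ and
\[
M[\fl{a}](e)=u(p)+\bigl(\fl{a(t)+\delta}-\fl{a(t)}\bigr).
\]
The term in parentheses is $1$ if $a(t)+\delta$ has a smaller fractional part
than $a(t)$, and $0$ otherwise. For $0\le\theta<\theta'<1$ in $\frac1p\Z$, the
prefix sums of $w_\theta$ and $w_{\theta'}$ satisfy
$\fl{\theta+rn}\le\fl{\theta'+rn}$, strictly when $\theta'+rn$ is an integer.
So $w_\theta<w_{\theta'}$, and the second formula follows.
\end{proof}

\section{Results and discussion}\label{sec:discussion}

For a live and strongly connected MG of throughput at most one,
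Lemmas~\ref{lem:round} and~\ref{lem:liminf} together say that any ASAP
execution from a reachable marking can be replaced by a balanced one without
enlarging any place. The scheduling theorem follows by choosing the best
balanced execution.

Because the proof works with counters, the number of tokens on each cycle is
correct from the outset. The theory of transpositions
\cite[Sections~4.4--4.5]{MS} and the token counts \cite[Lemmas~51--54]{MS} are
therefore not needed. Neither are the reachability criterion for MGs and the
ultimate periodicity of ASAP executions, both of which \cite{MS} quotes.
Truncation at zero replaces the integer program. It also shows that the
initialization needs no storage beyond what $M_0$ and the periodic part already
require.

Under the hypotheses of Theorem~\ref{thm:main}\,v), finding $r$ and $a$ takes
one minimum cycle mean computation \cite{Karp} and one shortest path
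computation, that is, $O(|T|\,|P|)$ arithmetic operations. In the other cases
Step~2 is an exhaustive search, for which no polynomial bound is claimed.

\begin{thebibliography}{9}

\bibitem{BCOQ}
F.~Baccelli, G.~Cohen, G.~J. Olsder and J.-P. Quadrat.
\emph{Synchronization and Linearity: An Algebra for Discrete Event Systems}.
Wiley, 1992.

\bibitem{CJCK}
J.~Carmona, J.~J\'ulvez, J.~Cortadella and M.~Kishinevsky.
Scheduling synchronous elastic designs.
In \emph{Ninth International Conference on Application of Concurrency to System
Design}, 2009.

\bibitem{CS}
L.-F. Chao and E.~H.-M. Sha.
Static scheduling for synthesis of DSP algorithms on various models.
\emph{Journal of VLSI Signal Processing}, 10:207--223, 1995.

\bibitem{GG}
S.~Gaubert and J.~Gunawardena.
The Perron--Frobenius theorem for homogeneous, monotone functions.
\emph{Transactions of the AMS}, 356:4931--4950, 2004. arXiv:math/0105091.

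\bibitem{Karp}
R.~M. Karp.
A characterization of the minimum cycle mean in a digraph.
\emph{Discrete Mathematics}, 23:309--311, 1978.

\bibitem{Lothaire}
M.~Lothaire.
\emph{Algebraic Combinatorics on Words}.
Cambridge University Press, 2002.

\bibitem{MS}
J.-V. Millo and R.~de Simone.
Periodic scheduling of marked graphs using balanced binary words.
INRIA Research Report 7891, 2012. arXiv:1202.4912.
Statement numbers refer to this version.

\bibitem{Reiter}
R.~Reiter.
Scheduling parallel computations.
\emph{Journal of the ACM}, 15:590--599, 1968.

\end{thebibliography}

\end{document}
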